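# Maximizing AUC with low-dimensional node embeddings: the incompatibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link predictors built from node embeddings are usually judged by AUC. Menand and Seshadhri found that predictors with a high AUC often do poorly under VCMPR@$k$, which inspects the top $k$ predictions of each vertex. We ask whether AUC merely overlooks the top predictions, or whether maximizing it destroys them. We prove that it can destroy them. On a natural family of bounded-degree graphs with overlapping communities, a two-dimensional cosine embedding has VCMPR $0.99$. Yet in every dimension $d$ from a constant up to $c\log n$, *every* cosine embedding of maximum AUC has VCMPR at most $0.01$. The upper end of this range is tight up to a constant factor. We also determine the order of the tradeoff. The AUC error can be exponentially small in $d$, but for large communities, any constant VCMPR forces an error of $\Omega(1/d)$. This rate is attained. For unnormalized dot products, the same tradeoff appears above VCMPR $1/2$, and that constant cannot be lowered.

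Node Embeddings | Link Prediction | AUC | VCMPR | Lower Bounds

A performance measure is used in two ways. It describes a model, and it selects one. A measure that misses some feature of a model is a poor description. It becomes a harmful target only if improving it requires giving up that feature.

Consider link prediction with node embeddings. Each vertex $i$ of a graph receives a vector $v_i\in\mathbb R^d$, and the pair $(i,j)$ is scored by $v_i\cdot v_j$. The standard measure is the AUC, the probability that a random edge outscores a random non-edge. Menand and Seshadhri (1) introduced a vertex-centric measure, VCMPR@$k$, and observed that many embeddings combine an excellent AUC with a low VCMPR. They connect this to a lack of dimensions, through a lower bound on the rank.

Their work shows that AUC is a poor description. We ask whether it is also a harmful target.

*Suppose the dimension suffices for a nearly perfect VCMPR, and also for a nearly perfect AUC. Is there an embedding with the best AUC that keeps a good VCMPR?*

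One expects the answer to be yes. Both measures reward placing edges above non-edges, and an AUC of $1$ implies a VCMPR of $1$. We show that the answer is no. In low dimension, a sufficiently high AUC can be a *proof* that the VCMPR is low.

> **Significance Statement.** AUC is known to overstate the quality of link predictors. We prove that, for low-dimensional embeddings, it can also work against them. On some sparse, highly clustered graphs, two dimensions suffice for nearly perfect recommendations, while all cosine embeddings with the best AUC in a much higher dimension recommend almost nothing correctly. The failure is caused by the choice of measure.

**Our results.** We prove that the two measures are incompatible on a simple family of graphs, and find the range of dimensions where this happens. We then determine, up to constant factors, how much AUC must be sacrificed to keep the top predictions.

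**The measures and the setup.** Each edge of an $n$-vertex graph $G=(V,E)$ is placed in $E_{test}$ independently with probability $1/5$, and otherwise in $E_{tr}$. An *embedding* is any collection $v_1,\dots,v_n\in\mathbb R^d$, with scores $s_{ij}=v_i\cdot v_j$. We make no assumption on the lengths. A *cosine embedding* consists of unit vectors.

Let $T$ be either $E_{tr}$ or $E_{test}$. The *error* is
$$\mathrm{err}=1-\mathrm{AUC}=\Pr[s_e\le s_{e'}],$$
where $e$ is uniform in $T$ and $e'$ is a uniform non-edge of $G$. Our theorems hold for both choices of $T$, so they cover both training AUC and test AUC.

The *list* of $i$ consists of the $k$ highest-scoring vertices $j\ne i$ with $ij\notin E_{tr}$. Ties are broken against the predictor. The ordered pair $(i,j)$ is a *hit* if $ij\in E_{test}$ and $j$ is in the list of $i$. If $i$ has $t_i$ hits and test degree $d_i>0$, its VCMPR is $t_i/\min(k,d_i)$. The VCMPR of the embedding is the average over these vertices.

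In our graphs, every vertex belongs to two communities, such as a workplace and a club.

**Definition 0.1.** *Let $0<\eta\le1$, and let $b$ and $\eta b\ge3$ be integers. Let $H$ be a simple bipartite graph with degree $b$ on the left and $\eta b$ on the right, whose biadjacency matrix has second singular value at most $2\sqrt b$. The line graph $G$ of $H$ is called a* crossed graph.

Thus $V$ is partitioned into cliques of size $b$, the *rows*, and also into cliques of size $\eta b$, the *columns*. A row and a column share at most one vertex. The graph is regular of degree $\Delta=b+\eta b-2$. As $b$ grows, its clustering coefficient tends to $(1+\eta^2)/(1+\eta)^2\ge 1/2$. Arbitrarily large crossed graphs exist for every $b$ and $\eta$, since biregular Ramanujan graphs have second singular value at most $\sqrt{b-1}+\sqrt{\eta b-1}$ (2).

Except in Theorem 0.7, $G$ is a crossed graph and $\Delta\le k\le\sqrt n$. The statements hold with probability at least $1-e^{-n}$ over the split, simultaneously for all embeddings.

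**The incompatibility.** Each measure is easy to satisfy alone.

**Theorem 0.2.** *Let $b$ be sufficiently large in terms of $\eta$.*

*(a) Some cosine embedding in $\mathbb R^2$ has VCMPR at least $1-\eta$.*

*(b) For every $d$, some cosine embedding in $\mathbb R^d$ has error at most $4e^{-d/36}$. If $d\ge80\ln n$, some cosine embedding has error $0$.*

Our main theorem says that these two achievements exclude each other.

**Definition 0.3.** *An embedding is* $\varepsilon$-poor *if all of the following hold.*

- *At most an $\varepsilon$ fraction of the test edges are hits in both directions.*
- *Its VCMPR is at most $1/2+\varepsilon$.*
- *If it is a cosine embedding, its VCMPR is at most $\varepsilon$.*

**Theorem 0.4.** *For all $\eta,\varepsilon,\theta\in(0,1]$ there is a constant $C$ with the following property. If $b\ge C$ and $C\le d\le(\ln n)/C$, then every embedding in $\mathbb R^d$ with error at most $e^{-\theta d}$ is $\varepsilon$-poor.*

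Taking $\theta=1/40$ and applying Theorem 0.2(b) answers our question.

**Corollary 0.5.** *For a suitable $C=C(\eta,\varepsilon)$, let $b\ge C$ and $C\le d\le(\ln n)/C$. Every maximizer of AUC in $\mathbb R^d$, among all embeddings or among cosine embeddings, is $\varepsilon$-poor. For $d\ge80\ln n$, every maximizer of test AUC has VCMPR $1$.*

The numbers in the abstract correspond to $\eta=\varepsilon=0.01$. The degree can stay constant as $n$ and $d$ grow, and the conclusion holds even for lists of length $\sqrt n$.

**The price of the top predictions.** How much AUC must one give up to keep a good VCMPR?

**Theorem 0.6.** *There is an absolute constant $c>0$ with the following property. Let $\eta,\varepsilon\in(0,1]$ and $d\ge2$, and let $b$ be sufficiently large in terms of them.*

*(a) Every embedding in $\mathbb R^d$ with error at most $c\eta^3\varepsilon^6/d$ is $\varepsilon$-poor.*

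*(b) Some cosine embedding in $\mathbb R^d$ has VCMPR at least $1-\eta$ and error $O(1/d)$.*

*(c) If $d$ is large in terms of $\eta$, some embedding in $\mathbb R^d$ has VCMPR at least $(1-\eta)/2$ and error $e^{-\Omega_\eta(d)}$.*

Table 1 summarizes the result. For cosine embeddings, a small constant VCMPR costs the same order of error as a nearly perfect one.

| Score | Required VCMPR $x$ | Smallest error in $\mathbb R^d$ |
|---|---|---|
| Cosine | $x=0$ | $e^{-\Omega(d)}$ |
| Cosine | $0<x\le1-\eta$ | $\Theta(1/d)$ |
| Dot product | $x\le(1-\eta)/2$ | $e^{-\Omega(d)}$ |
| Dot product | $1/2<x\le1-\eta$ | $\Theta(1/d)$ |

Table 1. The tradeoff for large $b$. The implied constants depend only on $\eta$ and $x$.

For cosine embeddings, no bounded-degree graph has a more severe conflict. Any two embeddings can be merged, at a cost inversely proportional to the number of added dimensions.

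**Theorem 0.7.** *Fix $\Delta,k,m$ and $d_2\ge2$. Take any $n$-vertex graph of maximum degree at most $\Delta$, with any split. Let $y$ and $u$ be cosine embeddings in dimensions $d_1$ and $d_2$. There is a cosine embedding in dimension $d_1+m(d_2+1)$ whose error is at most $\mathrm{err}(y)+1/m+o(1)$, and in which all but $o(n)$ vertices have at least the VCMPR they have under $u$.*

**A. Why the measures conflict.** When $d\ll\log n$, the space is crowded. Two vertices can then be in each other's lists only if their vectors nearly coincide. So a high VCMPR shrinks the rows to points.

A column meets a set of rows that resembles a random sample. Once the rows have shrunk, column edges therefore have almost the same scores as random pairs. The only way to rank them above random pairs is to make nearly all scores tie, and to break the ties by a tiny perturbation. But the score matrix has low rank, which prevents about a $1/d$ fraction of the pairs from tying. Those pairs are the price in Theorem 0.6.

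**B. Broader Context and Related Work.** The insensitivity of AUC to the top of a ranking is well documented (1, 3, 4). Davis and Goadrich (5) note that optimizing ROC area need not optimize precision-recall area. These works exhibit some predictor on which the measures disagree. We show that all embeddings with a sufficiently high AUC fail, although others in the same class succeed. Aiyappa et al. (6) trace part of the disagreement between AUC and VCMPR to degree bias. Our graphs are regular, so the mechanism here is different.

The rank bounds of (1, 7) concern the numerical sizes of dot products, and do not bound VCMPR, which depends only on their order. Indeed, Theorem 0.2(a) achieves a high VCMPR at rank two. Other work studies the dimension needed for a single goal: preserving neighborhoods (8, 9), retrieval with a margin (10, 11), or triplet accuracy (12). Lui et al. (13) prove a precision-recall tradeoff for continuous maps that reduce intrinsic dimension. In our setting each goal is attainable, and the obstruction lies in their combination. We know of no earlier theorem of this kind for AUC and top-$k$ measures.

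Several of our tools are classical. Applying the rank lemma to tensor powers goes back to Welch (14) and Alon (15). We use Grothendieck's inequality (16), the Motzkin–Straus theorem (17), and geometric separators (18). Theorem 0.2(b) is a standard random projection, in the spirit of (19). Placing groups in orthogonal subspaces is Lenz's idea (20). Separators were applied to nearest-neighbor realization in (9).

**C. Limitations.** Our theorems are asymptotic, and the constants are large. They do not cover $d=128$ on current benchmarks, and we do not claim that this mechanism explains the experiments of (1). Our constructions use the community labels, so they address expressiveness and not learning.

For unnormalized AUC maximizers, we do not know whether the VCMPR is actually well below $1/2$. Finally, the conflict depends on using one vector per vertex. Asymmetric factorizations of rank $2\Delta+1$ represent the whole graph exactly (21).

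## 1. Theoretical details

This section proves Theorems 0.4 and 0.6(a). The two proofs differ only in their parameters and their last step.

For $0<\rho<1$, let $\psi(\rho)$ be the infimum of $\Pr[x\cdot y\ge\rho]$, where $x,y$ are independent uniform samples from a finite multiset of unit vectors in $\mathbb R^d$.

**Lemma 1.1.** *We have $\psi(1/(4d))\ge1/(4d)$. For every $\theta>0$ there is a $\rho>0$ such that $\psi(\rho)\ge e^{-\theta d}$ for all large $d$.*

*Proof.* Let $\ell\ge1$ and $D=\binom{d+\ell-1}{\ell}$. The rank lemma says that $\operatorname{rank}M\ge(\operatorname{tr}M)^2/\sum_{i,j}M_{ij}^2$. Applied to the Gram matrix of the tensors $x^{\otimes\ell}$, it gives $\mathbb E(x\cdot y)^{2\ell}\ge1/D$. Also $\mathbb E(x\cdot y)^{2\ell-1}=\|\mathbb Ex^{\otimes(2\ell-1)}\|^2\ge0$.

The polynomial $t^{2\ell-1}(1+t)$ is at most $2\rho^{2\ell-1}$ on $[-1,\rho]$ and at most $2$ on $[\rho,1]$. Hence
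$$\psi(\rho)\ge\frac1{2D}-\rho^{2\ell-1}.$$
The first claim is the case $\ell=1$. For the second, take $\ell=\lceil\sigma d\rceil$, with $\sigma$ so small that $D\le e^{\theta d/2}$ for large $d$. Then take $\rho=e^{-\theta/\sigma}$. □

**A. Mixing in crossed graphs.** Let $P_1$ and $P_2$ be the $n\times n$ matrices that average over rows and over columns. Let $J$ have all entries $1/n$. Put $b_1=b$, $b_2=\eta b$ and $\lambda=2/\sqrt{\eta b}$.

Write $P_t=U_tU_t^\top$, where $U_t$ consists of the normalized community indicators. Then $B=U_1^\top U_2$ is the biadjacency matrix of $H$ divided by $\sqrt{b_1b_2}$. Its top singular value is $1$, corresponding to the constants, and the others are at most $\lambda$. The nonzero eigenvalues of $P_1+P_2$ are those of $\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}$. Therefore
$$\|P_1P_2-J\|\le\lambda,\qquad\|P_1+P_2-2J\|\le1+\lambda.\tag{1}$$

Let $q\in\{1/5,4/5\}$ be the probability that an edge lies in $T$. Let $A_1$ and $A_2$ be the adjacency matrices of the row edges and the column edges of $T$. With probability at least $1-e^{-n}$,
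$$|\mathbf 1_S^\top(A_t-qb_tP_t)\mathbf 1_{S'}|\le3n\sqrt b\qquad\text{for all }S,S'\subseteq V\text{ and }t=1,2.\tag{2}$$
Indeed, $\mathbb EA_t=q(b_tP_t-I)$, and $\mathbf 1_S^\top A_t\mathbf 1_{S'}$ is a sum of at most $nb/2$ independent terms in $[0,2]$. By Hoeffding's inequality, it deviates by $2n\sqrt b$ with probability at most $2e^{-4n}$. A union bound gives [2]. The training and test deviations are negatives of each other, so one event covers both. We assume this event from now on.

We record two consequences. Since $\mathbf 1_S^\top P_t\mathbf 1_{V\setminus S}=\mathbf 1_S^\top(I-P_t)\mathbf 1_S$, the number of edges of $T$ leaving $S$ is at least
$$\frac{\eta b}{5}(1-\lambda)\frac{|S|(n-|S|)}n-6n\sqrt b.\tag{3}$$

Next, [2] with $S'=V$ gives $\sum_i|1-5d_i/\Delta|=O(n/\sqrt b)$. This also bounds the number of vertices with $d_i=0$. Every other vertex has VCMPR $t_i/d_i$, which is within $|1-5d_i/\Delta|$ of $5t_i/\Delta$. Thus
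$$\mathrm{VCMPR}=\frac{\#\text{hits}}{2|E_{test}|}+O(b^{-1/2}),\qquad 2|E_{test}|=(1+O(b^{-1/2}))\frac{n\Delta}5.\tag{4}$$

The next lemma extends [1] and [2] to continuous functions of an embedding, with no dependence on the dimension. Write $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$.

**Lemma 1.2.** *Fix $L\ge1$ and a continuous $\phi:\mathbb R^3\to[0,1]$. For each $i$ in some $K\subseteq V$, take points $x_i,y_i$ in a common Euclidean ball of radius $L$, and a number $w_i\in[-L^2,L^2]$. Let $\Phi_{ij}=\phi(\|x_i-y_j\|^2,w_i,w_j)$ on $K\times K$, and $\Phi_{ij}=0$ elsewhere. Let $X$ be one of*
$$P_1P_2-J,\qquad P_2P_1-J,\qquad A_t/(qb_t)-P_t.$$
*Then $\langle X,\Phi\rangle/n\to0$ as $b\to\infty$, at a rate depending only on $\phi$, $L$ and $\eta$.*

*Proof.* Call a matrix *$M$-bounded* if its entries are $p_i\cdot p'_j$, for vectors of length at most $\sqrt M$. Direct sums show that these bounds add under sums of matrices. Tensor products show that they multiply under entrywise products. After centering the ball at the origin, we see that the matrices $(\|x_i-y_j\|^2)$, $(w_i)$ and $(w_j)$ are $O(L^2)$-bounded.

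Given $\zeta>0$, approximate $\phi$ within $\zeta$ by a polynomial on $[0,4L^2]\times[-L^2,L^2]^2$. Using zero vectors outside $K$, we get an $M$-bounded matrix $\Phi'$ entrywise within $\zeta$ of $\Phi$, where $M=M(\phi,L,\zeta)$. Since $\sum|X_{ij}|\le6n$, we have $|\langle X,\Phi-\Phi'\rangle|\le6\zeta n$.

For the first two choices of $X$, [1] gives $|\langle X,\Phi'\rangle|\le\lambda Mn$. For the third, Grothendieck's inequality (16) gives
$$|\langle X,\Phi'\rangle|\le8M\max_{S,S'}|\mathbf 1_S^\top X\mathbf 1_{S'}|,$$
which is $O(Mn/(\eta\sqrt b))$ by [2]. Let $b\to\infty$, and then $\zeta\to0$. □

**B. A small error fixes a scale.** Fix an embedding and a parameter $\alpha\in(0,1)$. We write $\Pr_T$ for a uniform edge of $T$, and $\Pr_V$ for two independent uniform vertices. Let $\tau$ be the least number with $\Pr_T[s_{ij}\le\tau]\ge\alpha$. Define
$$g_{ij}=s_{ij}-\tau,\qquad w_i=\|v_i\|^2-\tau,\qquad h_i(y)=\|v_i-y\|^2-w_i.$$
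These quantities satisfy
$$2g_{ij}=w_i+w_j-\|v_i-v_j\|^2=w_j-h_i(v_j).\tag{5}$$
At most an $\mathrm{err}/\alpha$ fraction of the non-edges have score at least $\tau$. Since $\Delta\le\sqrt n$, we obtain
$$\Pr_T[g_{ij}<0]<\alpha,\qquad\beta:=\Pr_V[g_{ij}\ge0]\le\frac{\mathrm{err}}\alpha+\frac2{\sqrt n}.\tag{6}$$

Put $\gamma=(\varepsilon/50)^2$ and $\xi=2\sqrt{\beta/\psi(\rho)}$. We choose $\alpha$, $\rho$ and a tolerance $\kappa$ as follows.

- *For Theorem 0.4,* let $\alpha=e^{-\theta d/2}$. Choose a constant $\rho$ with $\psi(\rho)\ge e^{-\theta d/4}$ for large $d$, and let $\kappa=\gamma\rho/6$. We let $C\to\infty$. Then $\beta\le2e^{-\theta d/2}$, so $\alpha$, $\beta$ and $\xi$ tend to $0$.
- *For Theorem 0.6(a),* let $\alpha=\eta\gamma/50$, $\rho=1/(4d)$ and $\kappa=\rho/(12(d+1))$. Choose $c$ so that the hypothesis reads $\mathrm{err}\le\alpha^3/(32d)$. We let $b\to\infty$ with $d$ fixed. Then $\beta\le\alpha^2/(16d)$, so $\xi\le\alpha$.

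In both cases $\gamma,\rho,\kappa$ stay fixed, $b$ and $n$ tend to infinity, $d=o(\log n)$, and eventually $\alpha,\xi\le\eta\gamma/50$. Every $o(1)$ in this section refers to this limit and is uniform over embeddings.

Think of a vertex with $w_i>0$ as a ball of radius $\sqrt{w_i}$ around $v_i$. No point is near many of these balls.

**Lemma 1.3.** *For every $y\in\mathbb R^d$ and $r>0$, at most $\xi n$ vertices satisfy both $w_i\ge r^2$ and $\|v_i-y\|\le\sqrt{w_i}+\rho r/2$.*

*Proof.* Put $z_i=v_i-y$. Split these vertices into two classes, according to whether $h_i(y)\le0$ or $h_i(y)>0$. In the second class, $\|z_i\|>r$ and $h_i(y)\le\rho r\|z_i\|$. So $h_i(y)\le\rho\|z_i\|\|z_j\|$ whenever $i$ and $j$ are in the same class. For such a pair, [5] gives
$$2g_{ij}=2z_i\cdot z_j-h_i(y)-h_j(y)\ge2z_i\cdot z_j-2\rho\|z_i\|\|z_j\|.$$
Give the zero vector an arbitrary direction. Then at least a $\psi(\rho)$ fraction of the ordered pairs in each class have $g_{ij}\ge0$. By the definition of $\beta$, each class has at most $n\sqrt{\beta/\psi(\rho)}$ vertices. □

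An arbitrary embedding may use many unrelated scales. The next lemma shows that one with a small error cannot. This is why we need no assumption on lengths. Define
$$K(y,r)=\{i:\ \|v_i-y\|\le r,\ |w_i|\le r^2\}.$$

**Lemma 1.4.** *After multiplying all vectors by a suitable positive number, the following hold.*

*(a) $|K(y,2)|<\gamma n$ for every $y$.*

*(b) $|K(a,L)|\ge(1-\gamma)n$ for some point $a$, where $L\ge4$ depends only on $\eta,\gamma,\rho$.*

*Proof.* Let $R$ be the infimum of the $r$ for which some $K(y,r)$ has at least $\gamma n$ vertices. If $R=0$, then at least $\gamma n$ vertices share one vector and have $w_i=0$. This gives $\beta\ge\gamma^2$, contradicting $\xi<\gamma$. So we may rescale to make $R=3$, which changes neither the error nor the lists. Then (a) holds, and $|K(a,4)|\ge\gamma n$ for some $a$.

Suppose that $S=K(a,r)$ has between $\gamma n$ and $(1-\gamma)n$ vertices. By [3], at least $\eta\gamma bn/10$ edges of $T$ leave $S$. By [6], at most $\alpha bn\le\eta\gamma bn/50$ of them have $g_{ij}<0$. Degrees are at most $2b$. Hence at least $\eta\gamma n/25$ vertices $j\notin S$ have $g_{ij}\ge0$ for some $i\in S$. By [5], each of them satisfies
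$$w_j\ge-r^2,\qquad\|v_j-a\|\le\sqrt{\max(w_j,0)}+2r.$$
By Lemma 1.3 with radius $4r/\rho$, at most $\xi n$ of them have $w_j\ge(4r/\rho)^2$. The others lie in $K(a,6r/\rho)$.

So multiplying $r$ by $6/\rho$ adds at least $\eta\gamma n/50$ vertices. We may take $L=4(6/\rho)^{\lceil50/(\eta\gamma)\rceil}$. □

**C. Hits join close vertices.** Let $K=K(a,L)$ and $\delta=(\kappa/(5L))^2$. Call $i$ and $i'$ *close* if both lie in $K$, and
$$\|v_i-v_{i'}\|^2\le\delta,\qquad|w_i-w_{i'}|\le\delta.$$
If $i,i'$ are close, $\|y-a\|\le L$ and $j\in K$, then
$$|h_i(y)-h_{i'}(y)|\le4L\sqrt\delta+\delta\le\kappa,\qquad|g_{ij}-g_{i'j}|\le\kappa/2.\tag{7}$$
Let $f_1$ be the probability that two independent uniform vertices of a uniform row are close. Define $f_2$ in the same way for columns.

**Lemma 1.5.** *If $f_1^2\le6\gamma$ and $f_2^2\le6\gamma$, the embedding is $\varepsilon$-poor.*

*Proof.* Partition $K$ into cells, within which $\|v_i-v_{i'}\|^2\le\delta/2$ and $|w_i-w_{i'}|\le\delta/2$. By a volume argument, $N=e^{O(d)}=n^{o(1)}$ cells suffice. Call a vertex *crowded* if it lies in a cell with at least $\gamma n/N$ vertices. All but $2\gamma n$ vertices are crowded.

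Eventually $\gamma n/N>k+\Delta+1$. So the cell of a crowded vertex $i$ contains a non-neighbor $i'\ne i$ outside the list of $i$. Every $j$ in that list has $2g_{ij}\ge2g_{ii'}\ge2w_i-\delta$. By [5], this says
$$\|v_i-v_j\|^2\le w_j-w_i+\delta.$$
If $i$ and $j$ are crowded and list each other, this inequality and its mirror image show that they are close. In a cosine embedding $w_i=w_j$, so one direction suffices.

At most $8\gamma bn$ ordered edges have an uncrowded end. At most $2\sqrt{6\gamma}\,bn$ ordered edges have close ends. The total is at most $6\sqrt\gamma\,bn$. By [4], this is at most $(0.6\varepsilon+o(1))\cdot2|E_{test}|$. All three conditions of Definition 0.3 now follow from [4]. □

It remains to bound $f_1$ and $f_2$. We treat $f=f_1$. The argument for $f_2$ is identical with rows and columns exchanged, because Lemma 1.2 is symmetric and $b_1,b_2\ge\eta b$.

**D. Few pairs are close.** Let $\pi_i$ be the fraction of the row of $i$ that is close to $i$. Thus $\mathbb E\pi_i=f$, and $\pi_i=0$ outside $K$. Let $i,j$ be independent uniform vertices of a uniform column. For an event $Z$ depending on $(i,j)$, define
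$$\omega(Z)=\mathbb E[\pi_i\pi_j\mathbf 1_Z].$$
By Cauchy–Schwarz over the columns, the total mass of $\omega$ is at least $f^2$. The next lemma compares $\omega$ both with random pairs and with edges.

**Lemma 1.6.** *Let $u\in\{0,-2\kappa\}$, and let $y_j$ $(j\in K)$ be any points within distance $L$ of $a$. Then*

*(a) $\omega(g_{ij}\ge u+\kappa)\le\Pr_V[g_{ij}\ge u]+o(1)$;*

*(b) $\omega(g_{ij}\le u-\kappa)\le(10/\eta)\Pr_T[g_{ij}<u]+o(1)$;*

*(c) $\omega(h_i(y_j)\le\rho/2)\le\gamma+\xi+o(1)$.*

*Proof.* Also sample $i'$ uniformly from the row of $i$. Then $(i',j)$ has distribution $P_1P_2/n$, and
$$\omega(Z)\le\Pr[Z\text{ holds},\ j\in K,\ i'\text{ is close to }i].$$

(a) By [7], the event on the right implies $i',j\in K$ and $g_{i'j}\ge u+\kappa/2$. Take a continuous function of $g$, with values in $[0,1]$, that is $0$ for $g\le u$ and $1$ for $g\ge u+\kappa/2$. By [5], Lemma 1.2 applies to it. So we may replace $(i',j)$ by an independent pair, at a cost of $o(1)$.

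(b) Let $\Phi$ come from a continuous function that is $1$ for $g\le u-\kappa$ and $0$ for $g\ge u$. The left side is at most
$$\frac{\langle P_2,\Phi\rangle}n=\frac{\langle A_2,\Phi\rangle}{qb_2n}+o(1)\le\frac{2|T|}{qb_2n}\Pr_T[g_{ij}<u]+o(1).$$
Now use $|T|\le bn$ and $q\ge1/5$.

(c) Since $\kappa\le\rho/4$, [7] gives $h_{i'}(y_j)\le3\rho/4$. As in (a), Lemma 1.2 bounds the left side by $\sup_y|\{i:h_i(y)\le\rho\}|/n+o(1)$. Fix $y$. The vertices of this set with $w_i\ge1$ number at most $\xi n$, by Lemma 1.3 with $r=1$. Those with $w_i<1$ lie in $K(y,2)$, so there are fewer than $\gamma n$ of them. □

Taking $u=0$ and using [6], we obtain
$$\omega(g_{ij}\ge\kappa)\le\beta+o(1),\qquad\omega(g_{ij}\le-\kappa)\le10\alpha/\eta+o(1).\tag{8}$$

*Proof.* (of Theorem 0.4) Here $\alpha$ and $\beta$ are $o(1)$, and $|g_{ij}|\le3L^2$ on $K\times K$. So [8] gives
$$\mathbb E[\pi_i\pi_j|g_{ij}|]\le\kappa+o(1).$$
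Consider a column on which $\pi$ is not identically zero. Normalize $\pi$ to a probability vector $p$ on that column, and let $y=\sum_jp_jv_j$. Then $\|y-a\|\le L$, and
$$h_i(y)=(\|y\|^2-\tau)-2(v_i\cdot y-\tau)=\sum_{j,l}p_jp_lg_{jl}-2\sum_jp_jg_{ij}.$$
Hence $\sum_ip_i|h_i(y)|\le3\sum_{i,j}p_ip_j|g_{ij}|$.

Let $y_j$ be this centroid for the column of $j$, or $a$ if that column has weight zero. Multiply the last inequality by the squared mean of $\pi$ on the column, and average over columns. We get
$$\mathbb E[\pi_i\pi_j|h_i(y_j)|]\le3\kappa+o(1).$$
By Markov's inequality, $\omega(h_i(y_j)>\rho/2)\le6\kappa/\rho+o(1)=\gamma+o(1)$. By Lemma 1.6(c), the complementary event also has mass at most $\gamma+o(1)$. Thus $f^2\le2\gamma+o(1)$, and Lemma 1.5 completes the proof. □

*Proof.* (of Theorem 0.6(a)) Suppose that $f^2>6\gamma$. We will find a threshold with many edges below it and many non-edges above it.

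If $w_j\le\rho/4$ and $g_{ij}>-\kappa$, then $h_i(v_j)\le\rho/2$ by [5]. So [8] and Lemma 1.6(c), with $y_j=v_j$, give
$$\omega(w_j\le\rho/4)\le\gamma/5+\gamma+\xi+o(1)\le2\gamma.$$
Since $\omega$ is symmetric, the pairs with $w_i,w_j>\rho/4$ have mass at least $2\gamma$.

Among the vertices with $w_i>\rho/4$, join $i\ne j$ if $|g_{ij}|\le3\kappa$. This graph has no clique of size $d+2$. Such a clique would give a strictly diagonally dominant, hence nonsingular, submatrix of $(g_{ij})$. But $(g_{ij})$ has rank at most $d+1$.

For a graph with no such clique, and any nonnegative weights $p_i$, the Motzkin–Straus theorem (17) bounds the sum of $p_ip_j$ over ordered adjacent pairs by $(1-\frac1{d+1})(\sum_ip_i)^2$. Apply it in each column, with weights $\pi_i$. The diagonal pairs have $g_{ii}=w_i>3\kappa$, so
$$\omega(|g_{ij}|>3\kappa)\ge\frac{2\gamma}{d+1}\ge\frac\gamma d.$$
By [8], the pairs with $g_{ij}>3\kappa$ have mass at most $\gamma/(2d)$. Thus $\omega(g_{ij}\le-3\kappa)\ge\gamma/(2d)$. Lemma 1.6(b) with $u=-2\kappa$ gives
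$$\Pr_T[g_{ij}<-2\kappa]\ge\frac{\eta\gamma}{20d}-o(1).$$

On the other hand, [8] gives $\omega(g_{ij}\ge-\kappa)\ge f^2-\gamma/5-o(1)\ge5\gamma$. By Lemma 1.6(a) with $u=-2\kappa$, at least a $5\gamma-o(1)$ fraction of all pairs have $g_{ij}\ge-2\kappa$. The same holds for non-edges, since $\Delta=o(n)$. Multiplying,
$$\mathrm{err}\ge\frac{\eta\gamma^2}{4d}-o(1).$$
This contradicts $\mathrm{err}\le\alpha^3/(32d)$. So $f^2\le6\gamma$, and Lemma 1.5 applies. □

## 2. Constructions

Write $r(i)$ and $c(i)$ for the row and column of $i$. By [2], the row edges make up a fraction $1/(1+\eta)+O(b^{-1/2})$ of $E_{test}$. We use the standard estimate
$$\Pr[x\cdot x'\ge t]\le e^{-\ell t^2/2}\qquad(t\ge0)$$
for independent uniform unit vectors in $\mathbb R^\ell$ (22). Unused coordinates are filled with zeros.

**A. One measure at a time.**

*Proof.* (of Theorem 0.2) (a) Give each row its own point of the unit circle, and place all its vertices there. The $b-1\le k$ row-mates of a vertex are at the top of its ranking. So every row edge of $E_{test}$ is a hit in both directions. By [4], the VCMPR is at least $1/(1+\eta)-O(b^{-1/2})\ge1-\eta$.

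(b) The bound is trivial for $d<4$. Otherwise let $\ell=\lfloor d/2\rfloor$, and give every row and column an independent uniform unit vector in $\mathbb R^\ell$. Put
$$v_i=(x_{r(i)},x_{c(i)})/\sqrt2.$$
An edge has score $(1+X)/2$ and a non-edge has score $(X'+X'')/2$, where $X,X',X''$ are dot products of vectors of distinct communities. The edge wins unless $X\le-1/3$, $X'\ge1/3$ or $X''\ge1/3$. So the expected error is at most $3e^{-\ell/18}\le4e^{-d/36}$.

If $d\ge80\ln n$, a union bound shows that, with positive probability, all these dot products lie in $(-1/3,1/3)$. The error is then $0$. □

**B. Both measures together.** Let $y$ and $u$ be cosine embeddings in dimensions $d_1$ and $d_2$. Divide the vertices into $m$ groups, and let $t(i)$ be the group of $i$. For a small $\zeta>0$, put
$$v_i=\big(e_{t(i)}\otimes(u_i,2),\ \zeta y_i\big)\in\mathbb R^{m(d_2+1)+d_1}.\tag{9}$$
These vectors have equal lengths, so they can be normalized. A pair within a group has score $4+u_i\cdot u_j+O(\zeta^2)$. A pair across groups has score $\zeta^2y_i\cdot y_j$.

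For small $\zeta$, every pair within a group therefore beats every pair across groups. Strict comparisons under $u$ survive within groups, and pairs across groups are ordered by $y$. In particular,
$$\mathrm{err}(v)\le\mathrm{err}(y)+\Pr[\text{a uniform non-edge lies within a group}].\tag{10}$$

*Proof.* (of Theorem 0.6(b)) For $d<6$, use Theorem 0.2(a). Otherwise, take $u$ from Theorem 0.2(a), and $y$ from Theorem 0.2(b) in dimension $\lfloor d/2\rfloor$. Distribute the rows evenly among $m=\lfloor d/6\rfloor$ groups.

In [9], row-mates stay at the top of each ranking, so the VCMPR is at least $1-\eta$. Each vertex has at least $n/2$ non-neighbors, of which at most $n/m$ are in its group. By [10], the error is at most $4e^{-\lfloor d/2\rfloor/36}+2/m=O(1/d)$. □

*Proof.* (of Theorem 0.7) Perturb $u$ slightly on the sphere, so that all distances are distinct. This only resolves ties, so no vertex loses hits. Each list is contained in the $k+\Delta$ nearest neighbors of its vertex.

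By the results of Miller, Teng, Thurston and Vavasis (18), the undirected $(k+\Delta)$-nearest-neighbor graph has bounded degree. Moreover, any subgraph on $n'$ vertices can be cut into components of size at most $\frac{d_2+1}{d_2+2}n'$ by deleting $O(n'^{\,1-1/d_2})$ vertices. Repeat this until all components have at most $\sqrt n$ vertices. Only $o(n)$ vertices are deleted.

Pack the components and the deleted vertices into $m$ groups of size $n/m+o(n)$. All but $o(n)$ vertices have their whole list in their own group, and these vertices keep their lists under [9]. The error bound follows from [10]. □

**C. The constant 1/2.** With unequal lengths, an embedding can find most edges from one side and still have an exponentially small error.

*Proof.* (of Theorem 0.6(c)) Fix an integer $m>1/\eta^2$. Assign each column a class in $\{1,\dots,m\}$, so that at least a $1-1/m$ fraction of the row edges of $E_{test}$ join different classes. A random assignment achieves this in expectation. Let $t(i)$ be the class of $c(i)$.

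The $m\times m$ matrix $(\min(t,t'))$ is positive definite. Its inverse is tridiagonal, with absolute row sums at most $4$. Hence $Q=(\min(t,t'))-I/4$ is positive semidefinite, and is the Gram matrix of some $z_1,\dots,z_m\in\mathbb R^m$.

Give every community an independent uniform unit vector in $\mathbb R^\ell$, where $\ell=\lfloor d/(2m)\rfloor\ge2$. Put
$$v_i=\big(z_{t(i)}\otimes x_{r(i)},\ 8^{-1/2}e_{t(i)}\otimes x_{c(i)}\big).$$
The scores are
$$s_{ij}=Q_{t(i)t(j)}\,x_{r(i)}\cdot x_{r(j)}+\tfrac18\mathbf 1[t(i)=t(j)]\,x_{c(i)}\cdot x_{c(j)}.$$
We have $s_{ij}\le t(i)$. Almost surely, equality holds exactly when $j$ is a row-mate of $i$ in a higher class. So each row edge of $E_{test}$ that joins different classes gives a hit. By [4], the VCMPR is at least
$$\frac{1-1/m}{2(1+\eta)}-O(b^{-1/2})\ge\frac{1-\eta}2.$$

Comparing an edge with a non-edge involves at most three dot products between distinct communities. Suppose that each is at most $1/(32m)$ in absolute value. Then the edge scores at least $3/32$, and the non-edge scores less than $2/32$. The expected error is therefore at most $6e^{-\ell/(2048m^2)}=e^{-\Omega_\eta(d)}$. □
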